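# Gap-independent coercivity of the Riemannian Hessian at Aufbau states of repulsive Kohn–Sham type models on planar domains and generic parallelepipeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Hessian of a Kohn–Sham type energy with convex interaction is known to be positive if the lowest $p$ mean-field levels are occupied (Aufbau property) and a spectral gap separates them from the others. For real orbitals and strictly repulsive interactions, we keep the Aufbau property and remove the gap. This holds under Dirichlet conditions on every bounded planar Lipschitz domain, and on almost every parallelepiped and tetrahedron in three dimensions. Every $L^2$-potential is allowed, and the coercivity constant depends on the mean-field potential only through a bound on its norm. On the same domains, the Gross–Pitaevskii and Hartree models have a gap-independent radius of quadratic Newton convergence at Aufbau ground states. With fractional occupations, they have a unique minimizer without any spectral hypothesis. Counterexamples show that the gap cannot be removed on all three-dimensional domains or for periodic boundary conditions.

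## 1. Introduction

Ground states of the Kohn–Sham and Gross–Pitaevskii models minimize an energy over $p$-tuples of $L^2$-orthonormal functions. The energy depends only on the span of these functions, so the problem is posed on a Grassmann manifold. Positivity of the Riemannian Hessian at the minimizer underlies much of the numerical analysis of these models. It is a hypothesis, for instance, in the error estimates of [CCM12] and in the local convergence theory of [CKL21].

The standard sufficient condition involves the eigenvalues $\lambda_1\le\lambda_2\le\dots$ of the mean-field operator. Extending a finite-dimensional result of [ZBJ15], Altmann, Peterseim, and Stykel [APS23, Th. 4.3] prove positivity under three conditions: the lowest $p$ levels are occupied, the second variation of the interaction is nonnegative, and $\lambda_p<\lambda_{p+1}$. Their lower bound is the gap $\lambda_{p+1}-\lambda_p$. A recent discrete bound in [LZ26] is the gap minus an exchange-correlation term. Both bounds degenerate as the gap closes, although a gap is known not to be necessary [CKL21, Rem. 2.5].

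The closest earlier work on the case $\lambda_p=\lambda_{p+1}$ is due to Cancès and Mourad [CM14]. For the reduced Hartree–Fock model in $\mathbb R^3$, they prove uniqueness of the density matrix and, for strictly fractional occupations at the Fermi level, coercivity. They assume that the products of the eigenfunctions at the Fermi level are linearly independent. They verify this for multiplicity at most three and for radial potentials without accidental degeneracy. In spectral geometry, the same condition is a form of the strong Arnold hypothesis [CdV88, Bes89]. It can fail, but for Laplace–Beltrami operators it holds outside a set of metrics of infinite codimension [GK23]. Other independence results for generic operators are given in [PS10, PV19]. Such results do not decide the question for a given self-consistent potential.

In this paper, we show that a Dirichlet boundary can force this independence for *all* $L^2$-potentials and all multiplicities at once. This happens on every bounded planar Lipschitz domain. In three dimensions, it happens on bounded Lipschitz domains with one non-resonant corner, and we prove that almost every trihedral corner is non-resonant. For real orbitals and strictly repulsive interactions, the Hessian at an Aufbau state is then $H^1$-coercive with a constant independent of the gap. A sufficiently weak exchange term may be added, with a threshold that is also independent of the gap. For other bounded Lipschitz domains and boundary conditions, the gap can be replaced by the larger quantity $\lambda_{p+2}-\lambda_{p-1}$. Our constants come from compactness and are not explicit.

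Section 2 introduces the energy and its Hessian. Products of eigenfunctions are studied in Section 3. Section 4 contains the main result, Theorem 4.2, and the consequences for the Newton method and for fractional occupations. Section 5 examines the hypotheses by means of examples.

**Notation.** All function spaces are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$-inner products and norms. For $p$-tuples of functions, $\mathbf v\cdot\mathbf w=\sum_jv_jw_j$ is the pointwise product and $[\![\mathbf v,\mathbf w]\!]$ is the matrix with entries $(v_i,w_j)$. The Frobenius norm is $|\cdot|_F$. Constants $C$ may change from line to line.

## 2. The Energy Functional and its Riemannian Hessian

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $\tilde V$ be a closed subspace with $H^1_0(\Omega)\subseteq\tilde V\subseteq H^1(\Omega)$, and equip $V=\tilde V^p$ with the $H^1$-norm. The Stiefel and Grassmann manifolds are
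$$\mathrm{St}(p,V)=\{\boldsymbol\phi\in V:[\![\boldsymbol\phi,\boldsymbol\phi]\!]=I_p\},\qquad \mathrm{Gr}(p,V)=\mathrm{St}(p,V)/\mathrm O(p).$$
The tangent space of $\mathrm{Gr}(p,V)$ is identified with the horizontal space $\mathcal H_{\boldsymbol\phi}=\{\boldsymbol\psi\in V:[\![\boldsymbol\phi,\boldsymbol\psi]\!]=0\}$.

### 2.1. Energy and applications

For $\vartheta\in L^2(\Omega)$ and the density $\rho=\boldsymbol\phi\cdot\boldsymbol\phi$, we consider
$$\mathcal E(\boldsymbol\phi)=\tfrac12\|\nabla\boldsymbol\phi\|^2+(\vartheta,\rho)+\mathcal G(\rho).$$
A *ground state* is a global minimizer on $\mathrm{St}(p,V)$. For $W\in L^2(\Omega)$, put
$$\tilde a_W(v,w)=\int_\Omega\nabla v\cdot\nabla w+Wvw\,dx,\qquad a_W(\mathbf v,\mathbf w)=\sum_{j=1}^p\tilde a_W(v_j,w_j).$$
We assume that $\mathcal E$ is twice differentiable on $V$, with mean-field potential $W_{\boldsymbol\phi}=2\vartheta+2\mathcal G'(\rho)\in L^2(\Omega)$ and
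$$\mathrm D\mathcal E(\boldsymbol\phi)[\mathbf w]=a_{W_{\boldsymbol\phi}}(\boldsymbol\phi,\mathbf w),\qquad \mathrm D^2\mathcal E(\boldsymbol\phi)[\mathbf v,\mathbf w]=a_{W_{\boldsymbol\phi}}(\mathbf v,\mathbf w)+\langle\mathcal B_{\boldsymbol\phi}\mathbf v,\mathbf w\rangle .$$

Throughout, $K$ is a bounded symmetric operator on $L^2(\Omega)$ which is *strictly repulsive*, meaning that $\|f\|_K^2:=(Kf,f)>0$ for $f\neq0$. It may be compact.

**Example 2.1** (Gross–Pitaevskii, Hartree, and Kohn–Sham models). Let
$$\mathcal G(\rho)=\tfrac12\|\rho\|_K^2-\alpha\int_\Omega\rho^{4/3}dx,\qquad\alpha\ge0.\tag{2.1}$$
Then $W_{\boldsymbol\phi}=2\vartheta+2K\rho-\frac83\alpha\rho^{1/3}$ and
$$\langle\mathcal B_{\boldsymbol\phi}\boldsymbol\psi,\boldsymbol\psi\rangle=4\|\boldsymbol\phi\cdot\boldsymbol\psi\|_K^2-\tfrac{16}9\alpha\int_{\{\rho>0\}}\rho^{-2/3}(\boldsymbol\phi\cdot\boldsymbol\psi)^2dx.\tag{2.2}$$
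For $\alpha=0$, a positive multiple of the identity gives the defocusing Gross–Pitaevskii interaction, and the kernel $|x-y|^{-1}$ gives the Hartree interaction. The term with $\alpha>0$ is the Dirac exchange of the Kohn–Sham model.

### 2.2. Connection to linear eigenvalue problems

Let $\Lambda_{\boldsymbol\phi}$ be the matrix with entries $\tilde a_{W_{\boldsymbol\phi}}(\phi_i,\phi_j)$. A point $\boldsymbol\phi\in\mathrm{St}(p,V)$ is stationary if $a_{W_{\boldsymbol\phi}}(\boldsymbol\phi,\mathbf w)=(\boldsymbol\phi\Lambda_{\boldsymbol\phi},\mathbf w)$ for all $\mathbf w\in V$. By [APS23, Sects. 3.2 and 4], the Riemannian Hessian on $\mathrm{Gr}(p,V)$ is the restriction to $\mathcal H_{\boldsymbol\phi}$ of
$$\widehat a_{\boldsymbol\phi}(\boldsymbol\psi,\mathbf w)=a_{W_{\boldsymbol\phi}}(\boldsymbol\psi,\mathbf w)-(\boldsymbol\psi\Lambda_{\boldsymbol\phi},\mathbf w)+\langle\mathcal B_{\boldsymbol\phi}\boldsymbol\psi,\mathbf w\rangle.$$

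Since $H^1(\Omega)$ embeds compactly into $L^4(\Omega)$, we have
$$\|v\|_{L^4}^2\le\eta\|v\|_{H^1}^2+C_\eta\|v\|^2\qquad\text{for every }\eta>0.\tag{2.3}$$
Hence, for every $M$ there are constants $L,C$ such that
$$\tfrac12\|v\|_{H^1}^2\le\tilde a_W(v,v)+L\|v\|^2\le C\|v\|_{H^1}^2\qquad\text{whenever }\|W\|\le M.\tag{2.4}$$
The form $\tilde a_W$ on $\tilde V$ therefore has an $L^2$-orthonormal basis of eigenfunctions $u_k$ with eigenvalues $\lambda_1\le\lambda_2\le\dots$. We call it an *ordered eigenbasis*. By the min-max principle, each $\lambda_k$ is bounded and $\lambda_k\to\infty$, uniformly for $\|W\|\le M$.

Eigenfunctions are continuous in $\Omega$ by interior regularity. We also use unique continuation [SS80]: for $d\le3$ and $q\in L^2_{\rm loc}$, a solution of $\Delta u=qu$ in a connected domain that vanishes on a nonempty open set is zero. In particular, the product of two nonzero eigenfunctions is nonzero.

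**Lemma 2.2.** *Let $\|W_n\|\le M$, with ordered eigenbases $(u^n_k)_k$ and eigenvalues $\lambda_k^n$. Along a subsequence, $W_n\rightharpoonup W$ in $L^2$, and $\lambda^n_k\to\lambda_k$ and $u^n_k\to u_k$ in $L^4$ for every $k$. Here, $(u_k)$ is an ordered eigenbasis for $W$ with eigenvalues $\lambda_k$.*

*Proof.* By (2.4), $(u_k^n)_n$ is bounded in $H^1$ for each $k$. A diagonal argument gives the stated limits, with weak convergence in $H^1$. Since $u_k^nv\to u_kv$ in $L^2$ for $v\in\tilde V$, the limits are orthonormal eigenfunctions for $W$. Moreover, (2.4) gives
$$\|v\|^2-\sum_{k\le N}(v,u_k^n)^2\le\frac{C\|v\|_{H^1}^2}{\lambda^n_{N+1}+L}.$$
Letting $n\to\infty$ and then $N\to\infty$ proves completeness. ∎

## 3. Products of Eigenfunctions

Near a conical boundary point, the leading term of an eigenfunction is a homogeneous harmonic function, whatever the potential. We use this to transfer linear independence of products from a cone to $\Omega$.

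### 3.1. Non-resonant cones

Let $\Sigma\subset\mathbb S^{d-1}$ be open, connected, and not dense, and let $\mathcal C=\{r\theta:r>0,\ \theta\in\Sigma\}$. Denote by $(\mu_k,Y_k)$ the orthonormal Dirichlet eigenpairs of the Laplace–Beltrami operator on $\Sigma$, so that $\mu_k>0$. The *exponents* of $\mathcal C$ are
$$\sigma_k=\sqrt{\mu_k+(d-2)^2/4}.$$

**Definition 3.1.** The cone $\mathcal C$ is *non-resonant* if all $\mu_k$ are simple and, for every $s$, the functions $Y_kY_l$ with $k\le l$ and $\sigma_k+\sigma_l=s$ are linearly independent.

**Example 3.2** (Half-plane). Here $\sigma_k=k$, and $Y_k$ is a multiple of $\sin k\beta$, $0<\beta<\pi$. For $k+l=s$, we have
$$2\sin k\beta\,\sin l\beta=\cos(l-k)\beta-\cos s\beta.$$
The numbers $l-k\in[0,s)$ are distinct for distinct pairs. Hence, the half-plane is non-resonant.

A cone is also non-resonant if its exponents, listed with multiplicity, are linearly independent over $\mathbb Q$. Indeed, each $s$ then belongs to at most one pair, and $Y_kY_l\neq0$ by analyticity. The next proof uses analytic perturbation in the way Hillairet and Judge [HJ09] use it to prove generic simplicity for polygons.

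**Proposition 3.3** (Trihedral cones). *For almost every invertible $T\in\mathbb R^{3\times3}$, the exponents of the cone $T(0,\infty)^3$ are linearly independent over $\mathbb Q$.*

*Proof.* Let $T(t)$ be a real-analytic curve of invertible matrices on an open interval. Pull the eigenvalue problem back by $\theta\mapsto T(t)\theta/|T(t)\theta|$ and multiply by the square root of the Jacobian. This gives a self-adjoint analytic family with fixed form domain and compact resolvent. By [Kat76, Ch. VII, Th. 3.9 and Rem. 4.22], the exponents can be labelled, with multiplicity, as analytic functions on the whole interval.

*Step 1: an explicit family.* Let $\beta$ be the azimuth about the $x_3$-axis. For $a>1$ and $\beta_0=\pi/(2a)$, consider the trihedral cones
$$\mathcal C_{a,t}=\{x:|\beta|<\beta_0,\ x_3>tx_1\},\qquad t\in\mathbb R.$$
They arise from $\mathcal C_{a,0}$ by the shear $x_3\mapsto x_3+tx_1$. At $t=0$, separation of variables gives the complete orthogonal system
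$$Y_{mj}=\sin\big(\nu(\beta+\beta_0)\big)\,(1-x_3^2)^{\nu/2}g(x_3),\qquad\sigma_{mj}=\nu+2j+\tfrac32.$$
Here $m\ge1$, $j\ge0$, $\nu=ma$, and $g=C_{2j+1}^{(\nu+1/2)}$ is a Gegenbauer polynomial. For irrational $a$, all exponents are simple.

Let $a$ be irrational, let $X$ be the velocity field on $\mathbb S^2$ induced by the shear, and write $(\mu,Y)$ for one eigenpair. Differentiating the pulled-back Rayleigh quotient gives Hadamard's formula
$$\mu'(0)\|Y\|^2=\int_\Sigma\operatorname{div}\Big((|\nabla Y|^2-\mu Y^2)X-2(X\cdot\nabla Y)\nabla Y\Big)=-\int_{\partial\Sigma}|\partial_nY|^2\,X\cdot n.$$
The divergence theorem applies because $\nu>1$ implies $Y\in H^2(\Sigma)$. We have $X\cdot n=0$ on the two meridians and $X\cdot n=-\cos\beta$ on the equator. The quotient for $\mu'(0)$ thus splits into two factors. The angular factor is
$$\frac1{\beta_0}\int_{-\beta_0}^{\beta_0}\sin^2\big(\nu(\beta+\beta_0)\big)\cos\beta\,d\beta=\frac{\sin\beta_0}{\beta_0}\,\frac{4\nu^2}{4\nu^2-1}.$$
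For the other factor, we use the classical values
$$|g'(0)|=\frac{2\,\Gamma(\nu+j+\frac32)}{j!\,\Gamma(\nu+\frac12)},\qquad\int_0^1(1-x^2)^\nu g^2dx=\frac{\pi\,2^{-2\nu-1}\,\Gamma(2\nu+2j+2)}{(2j+1)!\,\sigma_{mj}\,\Gamma(\nu+\frac12)^2}.$$
The duplication formula turns their quotient into
$$\frac{g'(0)^2}{\int_0^1(1-x^2)^\nu g^2dx}=\frac{8\sigma_{mj}}\pi\,\frac{\Gamma(j+\frac32)}{j!}\,\frac{\Gamma(\nu+j+\frac32)}{\Gamma(\nu+j+1)}.$$
Since $\mu'=2\sigma\sigma'$, we obtain
$$\sigma_{mj}'(0)=\frac{16\sin\beta_0}{\pi\beta_0}F_j(ma),\qquad F_j(\nu)=\frac{\Gamma(j+\frac32)}{j!}\,\frac{\nu^2}{4\nu^2-1}\,\frac{\Gamma(\nu+j+\frac32)}{\Gamma(\nu+j+1)}.\tag{3.1}$$

*Step 2: the meromorphic functions $a\mapsto F_j(ma)$ are linearly independent.* Consider a nontrivial finite combination with coefficients $c_{mj}$. Let $m$ be the largest first index that occurs, and let $j_0$ be minimal with $c_{mj_0}\ne0$. The function $F=\sum_jc_{mj}F_j$ is nonzero, because only its term $j=j_0$ has a pole at $\nu=-j_0-\frac32$. Thus $F$ is a nonzero rational function times $\Gamma(\nu+\frac32)/\Gamma(\nu+1)$. It therefore has a pole at $-N/2$ for every sufficiently large odd $N$.

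Choose such an $N$ to be a prime larger than $m$, and put $a=-N/(2m)$. For $0<m'<m$, we have $m'a\notin\frac12\mathbb Z$, whereas all poles of all $F_j$ lie in $\frac12+\mathbb Z$. The full combination has a pole at $a$ and is hence nonzero.

*Step 3: one good cone.* There are countably many nontrivial finite rational combinations of the functions in Step 2, and each has countably many zeros. Choose an irrational $a>1$ avoiding all of them. By (3.1), every nontrivial rational combination of the analytic functions $\sigma_{mj}(t)$ has a nonzero derivative at $t=0$. It thus has countably many zeros. For any $t$ avoiding all these zeros, $\mathcal C_{a,t}$ has rationally independent exponents.

*Step 4: almost every cone.* The cone $T(0,\infty)^3$ is congruent to $P^{1/2}(0,\infty)^3$ with $P=T^TT$. The positive definite matrices $P$ with rationally dependent exponents form a Borel set $\mathcal N$, since the ordered exponents are continuous in $P$. Step 3 provides a matrix $P_0\notin\mathcal N$.

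Every line through $P_0$ meets the positive definite matrices in an interval. On it, each nontrivial rational combination of the analytic branches is nonzero at $P_0$. The line therefore meets $\mathcal N$ in a countable set, and polar coordinates about $P_0$ show that $\mathcal N$ is a null set. Its preimage under the submersion $T\mapsto T^TT$ is a null set as well. ∎

### 3.2. Asymptotics at the vertex

Expansions of the following kind go back to [AN63, Kon67]. We give a proof, because we must exclude vanishing to infinite order for unbounded potentials and nonsmooth $\Sigma$. Write $\mathcal C_R=\mathcal C\cap B_R(0)$.

**Lemma 3.4.** *Let $q\in L^s(\mathcal C_R)$, where $s=2$ if $d=3$ and $1<s\le2$ if $d=2$. Let $u\in H^1(\mathcal C_R)$ solve $\Delta u=qu$, with $\zeta u\in H^1_0(\mathcal C_R)$ for all $\zeta\in C_c^\infty(B_R(0))$. Put*
$$v(t)(\theta)=e^{-(d-2)t/2}\,u(e^{-t}\theta).$$
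*Then either $u$ vanishes near the vertex, or there is an index $k$ such that $e^{\sigma_kt}v(t)$ converges in $L^2(\Sigma)$, as $t\to\infty$, to a nonzero eigenfunction for $\mu_k$.*

*Proof.* For $y=\sum_ky_kY_k$, let $|y|_\pm^2=\sum_k\sigma_k^{\pm1}y_k^2$. Set $\tilde q(t)(\theta)=e^{-2t}q(e^{-t}\theta)$. For $t>t_0=-\log R$, the coefficients of $v$ satisfy
$$v_k''-\sigma_k^2v_k=(\tilde qv,Y_k).$$
The Poincaré inequality on $\Sigma$ gives $\sum_k\int_{t_0}^\infty(v_k'^2+\sigma_k^2v_k^2)\,dt\le C\|\nabla u\|^2$. Since $\sigma_kv_k(t)^2\le\int_t^\infty(v_k'^2+\sigma_k^2v_k^2)$, the function $|v(t)|_+$ is bounded.

By extension by zero and interpolation, $|\cdot|_+$ controls the $H^{1/2}(\mathbb S^{d-1})$-norm, and hence the $L^{2s/(s-1)}$-norm. Hölder's inequality and duality yield
$$|\tilde q(t)y|_-\le b(t)\,|y|_+,\qquad b(t)=C\|\tilde q(t)\|_{L^s(\Sigma)}.$$
Moreover, $\int_{t_0}^\infty e^{(2s-d)t}\|\tilde q(t)\|_{L^s}^s\,dt=\|q\|_{L^s}^s$. Therefore $\int_{t_0}^\infty e^{\varepsilon t}b\,dt<\infty$ for $\varepsilon=1-d/(2s)>0$.

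Choose $t_1>t_0$ with $\int_{t_1}^\infty b\,dt\le1$. Let $\chi$ be smooth, zero for $t\le t_1$, and one for $t\ge t_1+1$. Then $w=\chi v$ satisfies on $\mathbb R$
$$w_k''-\sigma_k^2w_k=g_k,\qquad g=\tilde qw+h,\qquad h=2\chi'v'+\chi''v.$$
The function $|h|_-$ is integrable and supported in $[t_1,t_1+1]$. Define
$$N(\tau)=\sup_te^{\tau t}|w(t)|_+,\qquad\sigma=\sup\{\tau:N(\tau)<\infty\}\in[0,\infty].$$

Let $0<\tau<\sigma+\varepsilon$ be different from all exponents. Then $e^{\tau t}|g(t)|_-$ is integrable. For $\partial_t^2-\sigma_k^2$, choose the fundamental solution
$$G_k(t)=-\frac{e^{-\sigma_k|t|}}{2\sigma_k}\quad\text{if }\sigma_k>\tau,\qquad G_k(t)=\frac{\sinh(\sigma_k|t|)}{\sigma_k}\,\mathbf 1_{\{t<0\}}\quad\text{if }\sigma_k<\tau.$$
In both cases, $e^{\tau t}|G_k(t)|\le1/(2\sigma_k)$. By Minkowski's inequality, the function $z$ with coefficients $z_k=G_k*g_k$ satisfies
$$\sup_te^{\tau t}|z(t)|_+\le\frac12\int_{\mathbb R}e^{\tau t}|g(t)|_-\,dt.\tag{3.2}$$

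The difference $w_k-z_k$ equals $c_ke^{-\sigma_kt}+c_k'e^{\sigma_kt}$. Boundedness at $+\infty$ gives $c_k'=0$. If $\sigma_k>\tau$, boundedness of $e^{\tau t}(w_k-z_k)$ at $-\infty$ gives $c_k=0$. If $\sigma_k<\min(\sigma,\tau)$, the decay of $w_k$ and $z_k$ at $+\infty$ gives $c_k=0$. Consequently,
$$w(t)=z(t)+\sum_{\sigma\le\sigma_k<\tau}c_ke^{-\sigma_kt}Y_k.\tag{3.3}$$

Suppose that $\sigma=\infty$. Then $w=z$, and (3.2) gives
$$N(\tau)\le\tfrac12N(\tau)+\tfrac12e^{\tau(t_1+1)}\int|h|_-\,dt.$$
Since $N(\tau)$ is finite, letting $\tau\to\infty$ shows that $w(t)=0$ for $t>t_1+1$.

Suppose that $\sigma<\infty$. Choose $\tau\in(\sigma,\sigma+\varepsilon)$ such that $(\sigma,\tau]$ contains no exponent. The sum in (3.3) is nonzero, because $N(\tau)=\infty$. Hence $\sigma$ is an exponent, and (3.2) and (3.3) give the asserted limit. ∎

### 3.3. Linear independence for every potential

**Definition 3.5.** The pair $(\Omega,\tilde V)$ is *admissible* if $\tilde V=H_0^1(\Omega)$ and one of the following holds:

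- $d=2$;
- $d=3$, and $\Omega$ coincides near some boundary point $x_0$ with $x_0+\mathcal C$ for a non-resonant cone $\mathcal C$.

If $\Omega\subset\mathbb R^3$ has a convex trihedral corner, then Proposition 3.3 shows that $T\Omega$ with Dirichlet conditions is admissible for almost every $T$. This covers almost every parallelepiped and almost every tetrahedron. The exceptional set does not depend on the potential, the interaction, or $p$.

**Theorem 3.6** (Independent products). *Let $(\Omega,\tilde V)$ be admissible, let $W\in L^2(\Omega)$, and let $u^1,\dots,u^m$ be a basis of an eigenspace $E$ of $\tilde a_W$. Then the products $u^iu^j$, $i\le j$, are linearly independent.*

*Proof.* All $u\in E$ solve $\Delta u=qu$ with the same $q=W-\lambda\in L^2(\Omega)$. For $d=3$, Lemma 3.4 applies at $x_0$.

For $d=2$, we first pass to the half-plane $\mathcal C$. Near any boundary point $x_0$, the domain $\Omega$ coincides with a subdomain $D$ that is the image of a rectangle under a bi-Lipschitz map of the plane. Thus $D$ is a quasidisc. A conformal map $f:\mathcal C\to D$ extends to a quasiconformal homeomorphism of the Riemann sphere [Ahl63], and we normalize it by $f(0)=x_0$. Quasiconformal maps have derivatives in $L^r_{\rm loc}$ for some $r>2$ [Boj57]. So $|f'|\in L^r(\mathcal C_R)$ and $f([-R,R])\subset\partial\Omega$ for small $R$.

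Approximate $u$ in $H^1$ by functions in $C_c^\infty(\Omega)$. Their compositions with $f$ vanish near $[-R,R]$. They converge in $H^1(\mathcal C_R)$ by conformal invariance of the Dirichlet integral and the Poincaré inequality. Hence $u\circ f$ satisfies the boundary condition of Lemma 3.4. It solves the equation with potential $(q\circ f)|f'|^2$. This potential is the product of $(q\circ f)|f'|\in L^2$ and $|f'|\in L^r$, so it belongs to $L^s$ for some $s\in(1,2)$. Composition with $f$ preserves products, and the half-plane is non-resonant by Example 3.2.

In both dimensions, unique continuation excludes the first alternative of Lemma 3.4 for $u\neq0$. Since the exponents are simple, each nonzero $u\in E$ has a unique *order* $k$, for which $e^{\sigma_kt}v(t)$ tends to a nonzero multiple of $Y_k$.

Let $k_1$ be the least order in $E$. Then $u\mapsto\lim_{t\to\infty}e^{\sigma_{k_1}t}(v(t),Y_{k_1})$ is a nonzero linear functional on $E$, and the nonzero elements of its kernel have higher order. Repeating this argument gives a basis with
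$$e^{\sigma_{k_i}t}v^i(t)\to Y_{k_i},\qquad k_1<\dots<k_m.$$
The assertion does not depend on the basis, so we use this one.

Suppose that $\sum_{i\le j}c_{ij}u^iu^j=0$ is a nontrivial relation. Let $s_0$ be the minimum of $\sigma_{k_i}+\sigma_{k_j}$ over all pairs with $c_{ij}\ne0$. Multiplying $\sum_{i\le j}c_{ij}v^i(t)v^j(t)=0$ by $e^{s_0t}$ and passing to the limit in $L^1(\Sigma)$ gives
$$\sum_{i\le j,\ \sigma_{k_i}+\sigma_{k_j}=s_0}c_{ij}\,Y_{k_i}Y_{k_j}=0.$$
This contradicts non-resonance. ∎

A related link between rationally independent decay rates and algebraic independence of eigenfunctions appears, for generic radial potentials, in [PV19].

## 4. Positivity of the Riemannian Hessian

### 4.1. The main result

We retain the following part of the hypotheses of [APS23, Th. 4.3].

**Assumption 4.1** (Aufbau property). The point $\boldsymbol\phi_*\in\mathrm{St}(p,V)$ is stationary, and the eigenvalues of $\Lambda_{\boldsymbol\phi_*}$ are the first $p$ of the eigenvalues $\lambda_1\le\lambda_2\le\dots$ for the potential $W_{\boldsymbol\phi_*}$.

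The case $\lambda_p=\lambda_{p+1}$ is allowed, with any multiplicity. We set $\lambda_0=-\infty$.

**Theorem 4.2** (Positive Hessian without a gap). *Let $\boldsymbol\phi_*$ satisfy Assumption 4.1 with $\|W_{\boldsymbol\phi_*}\|\le M$. Assume one of the following:*

- *(a) the pair $(\Omega,\tilde V)$ is admissible;*
- *(b) $\lambda_{p+2}-\lambda_{p-1}\ge\delta>0$.*

*Then the following statements hold.*

*(i) Suppose that $\langle\mathcal B_{\boldsymbol\phi_*}\boldsymbol\psi,\boldsymbol\psi\rangle\ge0$ on $\mathcal H_{\boldsymbol\phi_*}$, with strict inequality whenever $\boldsymbol\phi_*\cdot\boldsymbol\psi\neq0$ and all components of $\boldsymbol\psi$ lie in the eigenspace of $\lambda_p$. Then $\widehat a_{\boldsymbol\phi_*}(\boldsymbol\psi,\boldsymbol\psi)>0$ for all nonzero $\boldsymbol\psi\in\mathcal H_{\boldsymbol\phi_*}$.*

*(ii) There is a constant $c>0$, depending only on $\Omega,\tilde V,p,M,K$, and in case (b) on $\delta$, such that*
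$$\langle\mathcal B_{\boldsymbol\phi_*}\boldsymbol\psi,\boldsymbol\psi\rangle\ge\|\boldsymbol\phi_*\cdot\boldsymbol\psi\|_K^2-c\|\boldsymbol\psi\|_V^2\qquad\text{for all }\boldsymbol\psi\in\mathcal H_{\boldsymbol\phi_*}\tag{4.1}$$
*implies*
$$\widehat a_{\boldsymbol\phi_*}(\boldsymbol\psi,\boldsymbol\psi)\ge c\|\boldsymbol\psi\|_V^2\qquad\text{for all }\boldsymbol\psi\in\mathcal H_{\boldsymbol\phi_*}.\tag{4.2}$$

If $\lambda_p<\lambda_{p+1}$, then (b) holds and the strictness requirement in (i) is void. In the present setting, part (i) therefore contains [APS23, Th. 4.3]. Without a gap, some strictness is necessary, as the linear case $\mathcal G=0$ shows.

*Proof.* Write $W=W_{\boldsymbol\phi_*}$ and
$$\widehat a_{\boldsymbol\phi_*}(\boldsymbol\psi,\boldsymbol\psi)=\ell(\boldsymbol\psi)+\langle\mathcal B_{\boldsymbol\phi_*}\boldsymbol\psi,\boldsymbol\psi\rangle,\qquad\ell(\boldsymbol\psi)=a_W(\boldsymbol\psi,\boldsymbol\psi)-(\boldsymbol\psi\Lambda_{\boldsymbol\phi_*},\boldsymbol\psi).$$
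All these quantities are unchanged if $\boldsymbol\phi_*$ and $\boldsymbol\psi$ are multiplied by the same orthogonal matrix. We may thus assume that $\boldsymbol\phi_*=(u_1,\dots,u_p)$ for an ordered eigenbasis. As in [APS23], we expand a horizontal vector as $\psi_j=\sum_{k>p}\xi_{kj}u_k$ and obtain
$$\ell(\boldsymbol\psi)=\sum_{j\le p<k}(\lambda_k-\lambda_j)\,\xi_{kj}^2\ge0.\tag{4.3}$$

*Step 1: if $\ell(\boldsymbol\psi)=0$ and $\boldsymbol\phi_*\cdot\boldsymbol\psi=0$, then $\boldsymbol\psi=0$.* By (4.3), $\xi_{kj}=0$ unless $\lambda_j=\lambda_k=\lambda_p$. Hence
$$\sum_{j\le p<k,\ \lambda_j=\lambda_k=\lambda_p}\xi_{kj}\,u_ju_k=0.$$
In case (a), Theorem 3.6 gives $\xi=0$. In case (b), we have $\lambda_{p-1}<\lambda_p$ or $\lambda_p<\lambda_{p+2}$. So only $j=p$ occurs, or only $k=p+1$ occurs. The sum is then $u_p$ or $u_{p+1}$ times an element of the eigenspace. This element must vanish, and again $\xi=0$.

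*Step 2: proof of (i).* Both terms of the Hessian are nonnegative. If $\boldsymbol\psi\ne0$ and $\ell(\boldsymbol\psi)=0$, then the components of $\boldsymbol\psi$ lie in the eigenspace of $\lambda_p$, and $\boldsymbol\phi_*\cdot\boldsymbol\psi\neq0$ by Step 1. The second term is then positive.

*Step 3: proof of (ii).* It suffices to find $c>0$ such that
$$\ell(\boldsymbol\psi)+\|\boldsymbol\phi\cdot\boldsymbol\psi\|_K^2\ge2c\|\boldsymbol\psi\|_V^2\qquad\text{for }\boldsymbol\phi=(u_1,\dots,u_p),\ \boldsymbol\psi\in\mathcal H_{\boldsymbol\phi}.$$
Here $W$ ranges over all potentials with $\|W\|\le M$, subject to (b) in that case, and $(u_k)$ ranges over all their ordered eigenbases.

Suppose that no such $c$ exists. Then there are $W_n$, $\boldsymbol\phi^n$, and $\boldsymbol\psi^n\in\mathcal H_{\boldsymbol\phi^n}$ with $\|\boldsymbol\psi^n\|_V=1$ for which the left-hand side tends to zero. Pass to a subsequence as in Lemma 2.2, along which also $\boldsymbol\psi^n\to\boldsymbol\psi$ weakly in $V$ and strongly in $L^4$. Then $\boldsymbol\psi\in\mathcal H_{\boldsymbol\phi}$, and condition (b), if assumed, passes to the limit. In the identity
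$$\ell_n(\boldsymbol\psi^n)+\|\boldsymbol\phi^n\cdot\boldsymbol\psi^n\|_K^2-\|\boldsymbol\psi^n\|_V^2=\sum_{j=1}^p\int_\Omega(W_n-\lambda_j^n-1)(\psi_j^n)^2dx+\|\boldsymbol\phi^n\cdot\boldsymbol\psi^n\|_K^2,$$
the right-hand side converges to the same expression at the limit, because $(\psi_j^n)^2$ and $\boldsymbol\phi^n\cdot\boldsymbol\psi^n$ converge in $L^2$. Therefore
$$\ell(\boldsymbol\psi)+\|\boldsymbol\phi\cdot\boldsymbol\psi\|_K^2=\|\boldsymbol\psi\|_V^2-1\le0.$$
By (4.3), both terms on the left vanish and $\|\boldsymbol\psi\|_V=1$. Step 1 concerns only the linear eigenvalue problem, so it applies to the limit potential and gives a contradiction. ∎

**Corollary 4.3.** *Let $(\Omega,\tilde V)$ be admissible and let $\mathcal G$ be given by (2.1). There are $\alpha_0,c>0$, depending only on $\Omega,p,M,K$, with the following property. For all $\|\vartheta\|\le M$ and $0\le\alpha\le\alpha_0$, estimate (4.2) holds at every ground state satisfying Assumption 4.1.*

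*Proof.* On $\mathrm{St}(p,V)$, we have $\int\rho=p$. Hence $\|\rho^{1/3}\|\le C$ and $\int\rho^{4/3}\le C\|\rho\|$. For $\alpha\le1$, inequality (2.3) gives $\mathcal E(\boldsymbol\phi)\ge\frac14\|\boldsymbol\phi\|_V^2-C$. Comparison with a fixed element of $\mathrm{St}(p,V)$ then bounds $\|\boldsymbol\phi_*\|_V$ and $\|W_{\boldsymbol\phi_*}\|$ uniformly. Let $c$ be the corresponding constant of Theorem 4.2. The integral in (2.2) is at most $\int\rho^{1/3}|\boldsymbol\psi|^2\le C\|\boldsymbol\psi\|_V^2$, so (4.1) holds for small $\alpha$. ∎

For $d=3$, the corollary includes the Coulomb potentials of point nuclei, uniformly in their positions. We do not claim that $\alpha_0$ reaches the physical value of the exchange constant.

### 4.2. The Riemannian Newton method

The exact, undamped Newton step on the Grassmann manifold with the polar retraction reads as follows [APS23]. Given $\boldsymbol\phi\in\mathrm{St}(p,V)$, find $\boldsymbol\psi\in\mathcal H_{\boldsymbol\phi}$ with
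$$\widehat a_{\boldsymbol\phi}(\boldsymbol\psi,\mathbf w)=-\mathrm D\mathcal E(\boldsymbol\phi)[\mathbf w]\qquad\text{for all }\mathbf w\in\mathcal H_{\boldsymbol\phi},\tag{4.4}$$
and set $\boldsymbol\phi^+=(\boldsymbol\phi+\boldsymbol\psi)(I_p+[\![\boldsymbol\psi,\boldsymbol\psi]\!])^{-1/2}$. Let $\operatorname{dist}(\boldsymbol\phi,\boldsymbol\phi_*)=\min_{Q\in\mathrm O(p)}\|\boldsymbol\phi-\boldsymbol\phi_*Q\|_V$. The usual convergence argument now has gap-independent constants.

**Corollary 4.4.** *In the setting of Corollary 4.3, let $\alpha=0$ and let $\boldsymbol\phi_*$ be a ground state satisfying Assumption 4.1. There are $r,C>0$, depending only on $\Omega,p,M,K$, such that (4.4) is uniquely solvable for $\operatorname{dist}(\boldsymbol\phi,\boldsymbol\phi_*)\le r$, and*
$$\operatorname{dist}(\boldsymbol\phi^+,\boldsymbol\phi_*)\le C\operatorname{dist}(\boldsymbol\phi,\boldsymbol\phi_*)^2.$$

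*Proof.* The energy is a quartic polynomial on $V$ with uniformly bounded coefficients, and $\|\boldsymbol\phi_*\|_V\le C$. All remainders below are therefore uniform.

Let $\varepsilon=\operatorname{dist}(\boldsymbol\phi,\boldsymbol\phi_*)$ be small. Start from the nearest representative of $\boldsymbol\phi_*$ and use the polar decomposition of $[\![\boldsymbol\phi,\boldsymbol\phi_*]\!]=I_p+O(\varepsilon)$. This gives a representative for which $[\![\boldsymbol\phi,\boldsymbol\phi_*]\!]$ is symmetric and $\mathbf e=\boldsymbol\phi_*-\boldsymbol\phi=O(\varepsilon)$ in $V$. Orthonormality gives $2[\![\boldsymbol\phi,\mathbf e]\!]=-[\![\mathbf e,\mathbf e]\!]$. Hence $\mathbf e^{\rm h}=\mathbf e-\boldsymbol\phi[\![\boldsymbol\phi,\mathbf e]\!]\in\mathcal H_{\boldsymbol\phi}$ equals $\mathbf e+O(\varepsilon^2)$.

For $\mathbf w\in\mathcal H_{\boldsymbol\phi}$, the vector $\mathbf w-\boldsymbol\phi_*[\![\mathbf e,\mathbf w]\!]$ lies in $\mathcal H_{\boldsymbol\phi_*}$. Since also $\widehat a_{\boldsymbol\phi}=\widehat a_{\boldsymbol\phi_*}+O(\varepsilon)$, the form $\widehat a_{\boldsymbol\phi}$ is coercive on $\mathcal H_{\boldsymbol\phi}$ with constant $c/2$.

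Stationarity gives $\mathrm D\mathcal E(\boldsymbol\phi_*)[\mathbf w]=(\mathbf e\Lambda_{\boldsymbol\phi_*},\mathbf w)$ for $\mathbf w\in\mathcal H_{\boldsymbol\phi}$. Taylor expansion about $\boldsymbol\phi$, together with $\Lambda_{\boldsymbol\phi_*}=\Lambda_{\boldsymbol\phi}+O(\varepsilon)$ and (4.4), yields
$$|\widehat a_{\boldsymbol\phi}(\mathbf e^{\rm h}-\boldsymbol\psi,\mathbf w)|\le C\varepsilon^2\|\mathbf w\|_V.$$
Thus $\boldsymbol\psi=\mathbf e+O(\varepsilon^2)$ and $\boldsymbol\phi^+=\boldsymbol\phi_*+O(\varepsilon^2)$. ∎

### 4.3. Fractional occupations

If fractional occupations are allowed, Assumption 4.1 is no longer needed. Let $\mathcal D$ be the convex set of operators $\gamma=\sum_in_i(\cdot,f_i)f_i$ with $L^2$-orthonormal $f_i\in\tilde V$ and
$$0\le n_i\le1,\qquad\sum_in_i=p,\qquad\mathcal T(\gamma):=\sum_in_i\|f_i\|_{H^1}^2<\infty.$$
With $\rho_\gamma=\sum_in_if_i^2$, the energy for (2.1) with $\alpha=0$ extends to
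$$\mathcal E(\gamma)=\tfrac12\sum_in_i\|\nabla f_i\|^2+(\vartheta,\rho_\gamma)+\tfrac12\|\rho_\gamma\|_K^2.$$
Let $\|\cdot\|_{\rm HS}$ denote the Hilbert–Schmidt norm of operators from $L^2(\Omega)$ to $H^1(\Omega)$.

**Theorem 4.5** (Uniqueness and global quadratic growth). *Let $(\Omega,\tilde V)$ be admissible. For every $\|\vartheta\|\le M$, this energy has exactly one minimizer $\gamma_*\in\mathcal D$, and*
$$\mathcal E(\gamma)-\mathcal E(\gamma_*)\ge c\,\|\gamma-\gamma_*\|_{\rm HS}^2\qquad\text{for all }\gamma\in\mathcal D.$$
*The constant $c>0$ depends only on $\Omega,p,M,K$.*

The deduction of uniqueness from independent products is due to [CM14, Lem. 2]. Theorem 3.6 makes it unconditional and leads to the uniform bound.

*Proof.* By (2.3), $\|\rho_\gamma\|\le\eta\mathcal T(\gamma)+C_\eta p$, and so $\mathcal E\ge\frac14\mathcal T-C$. Sublevel sets of $\mathcal T$ are compact in the trace norm. On them, $\mathcal T$ is lower semicontinuous and $\gamma\mapsto\rho_\gamma$ is weakly continuous into $L^2$. A minimizer $\gamma_*$ therefore exists, and $W=2\vartheta+2K\rho_{\gamma_*}$ is uniformly bounded in $L^2$.

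Take an ordered eigenbasis for $W$, and write $Z=\gamma-\gamma_*$ and $Z_{kl}=(Zu_k,u_l)$. Expanding the square gives
$$\varepsilon^2:=2\big(\mathcal E(\gamma)-\mathcal E(\gamma_*)\big)=\sum_k\lambda_kZ_{kk}+\|\rho_Z\|_K^2.\tag{4.5}$$
Since $\mathcal D$ is convex, $\gamma_*$ minimizes the linear functional $\sum_k\lambda_k\gamma_{kk}$ on $\mathcal D$. Hence $\gamma_*u_k=u_k$ if $\lambda_k<\lambda_p$, and $\gamma_*u_k=0$ if $\lambda_k>\lambda_p$. As $Z$ has trace zero, the sum in (4.5) equals $\sum_k|\lambda_k-\lambda_p|\,|Z_{kk}|$. The inequalities $\gamma^2\le\gamma$ and $(1-\gamma)^2\le1-\gamma$ give, as in [BBHS99],
$$\|Zu_k\|^2\le|Z_{kk}|\qquad\text{if }\lambda_k\ne\lambda_p.\tag{4.6}$$

We claim that there is a uniform $\delta\in(0,1]$ such that, with $I=\{k:|\lambda_k-\lambda_p|\le\delta\}$,
$$\Big\|\sum_{k,l\in I}S_{kl}u_ku_l\Big\|_K\ge\delta\,|S|_F\qquad\text{for all symmetric }S.\tag{4.7}$$
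Otherwise, there are counterexamples with $\delta=1/n$ and $|S_n|_F=1$. Their index sets lie in a fixed finite set. Along a subsequence, the index set is constant, $S_n$ converges, and Lemma 2.2 applies. The limit is a nontrivial relation between products in one eigenspace, which contradicts Theorem 3.6.

For $k\notin I$, we have $\lambda_k+L\le C|\lambda_k-\lambda_p|$. With (4.5) and (4.6), this gives
$$\sum_{k\notin I}(\lambda_k+L)|Z_{kk}|\le C\varepsilon^2,\qquad\sum_{(k,l)\notin I\times I}(\lambda_l+L)Z_{kl}^2\le C\varepsilon^2.\tag{4.8}$$
For the second estimate, we used the symmetry of $Z$ and the bound $\lambda_l+L\le C(\lambda_k+L)$ for $l\in I$.

It remains to bound the block $Z^0=(Z_{kl})_{k,l\in I}$. The set $J=\{k:\lambda_k\le\lambda_p+\delta\}$ has uniformly bounded size. Write $Z=Z^0+Z^1+Z^2$, where $Z^2$ is the block with both indices outside $J$. This block is a compression of $\gamma$ and hence nonnegative. Therefore
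$$\|\rho_{Z^2}\|\le C\sum_{k\notin J}(\lambda_k+L)Z_{kk}\le C\varepsilon^2.$$
Each entry of $Z^1$ has an index in $J$ and lies outside $I\times I$. Thus $\rho_{Z^1}=\sum_{k\in J}u_ky_k$ with $\|y_k\|_{H^1}\le C\varepsilon$ by (2.4) and (4.8), so that $\|\rho_{Z^1}\|\le C\varepsilon$.

Now (4.5) and (4.7) yield $|Z^0|_F\le C(\varepsilon+\varepsilon^2)$. Since also $|Z^0|_F\le|I|^{1/2}$, we get $|Z^0|_F\le C\varepsilon$ for every value of $\varepsilon$. Together with (2.4) and (4.8), this proves $\|Z\|_{\rm HS}^2\le C\varepsilon^2$, and hence uniqueness. ∎

## 5. Examples and Counterexamples

In this section, $\mathcal G=\frac12\|\rho\|_K^2$. Given an ordered eigenbasis for $W=0$, put $\boldsymbol\phi_*=(u_1,\dots,u_p)$ and $\vartheta=-K(\boldsymbol\phi_*\cdot\boldsymbol\phi_*)$. Then $W_{\boldsymbol\phi_*}=0$ and Assumption 4.1 holds. The expansion (4.5) does not require admissibility. Applied at the projection onto the span of $\boldsymbol\phi_*$, it shows that $\boldsymbol\phi_*$ is a ground state.

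**Example 5.1** (Gapless ground states). On $(0,\pi)^2$, the Dirichlet eigenvalues $m^2+n^2$ have unbounded multiplicity. The construction gives ground states with arbitrarily many occupied and unoccupied orbitals at the level $\lambda_p=\lambda_{p+1}$. Their Hessians are coercive by Corollary 4.3.

**Example 5.2** (A condition on the domain is needed for $d=3$). Let $j_{n,k}$ be the $k$th positive zero of the Bessel function $J_n$. Consider Dirichlet conditions on the circular cylinder of radius one and height $h$, where $3\pi^2/h^2=j_{1,2}^2-j_{1,1}^2$. In cylindrical coordinates, put
$$f=J_1(j_{1,1}r)\sin(2\pi x_3/h),\qquad g=J_1(j_{1,2}r)\sin(\pi x_3/h).$$
The functions $f\cos\beta$, $f\sin\beta$, $g\cos\beta$, $g\sin\beta$ are orthogonal eigenfunctions for one eigenvalue. Choose the basis and $p$ such that $u_{p-1}$ and $u_p$ are the first basis functions in this eigenspace and are the normalizations of $f\cos\beta$ and $f\sin\beta$. Then
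$$\boldsymbol\psi=(0,\dots,0,\,g\sin\beta,\,-g\cos\beta)$$
is horizontal, with $\ell(\boldsymbol\psi)=0$ and $\boldsymbol\phi_*\cdot\boldsymbol\psi=0$. The Hessian is singular for every $K$.

**Example 5.3** (Periodic conditions and sharpness of (b)). Flat tori are the classical source of relations between products of eigenfunctions [CdV88, GK23]. On $(0,2\pi)^2$ with periodic conditions, take $p=3$ and let $\boldsymbol\phi_*$ consist of the normalizations of $1$, $\cos x_1+\cos x_2$, and $\sin x_1+\sin x_2$. The horizontal vector
$$\boldsymbol\psi=(0,\ \cos x_1-\cos x_2,\ \sin x_1-\sin x_2)$$
satisfies $\ell(\boldsymbol\psi)=0$ and $\boldsymbol\phi_*\cdot\boldsymbol\psi=0$, so the Hessian is singular. Here $\lambda_{p-2}<\lambda_{p-1}=\lambda_{p+2}<\lambda_{p+3}$. Neither index in condition (b) can therefore be moved outwards.

**Example 5.4** (The Aufbau property is needed). Take the unit disc with Dirichlet conditions, $p=2$, $\vartheta=0$, and $K=\kappa\,\mathrm{Id}$. A rotation-invariant two-dimensional space either consists of radial functions or is orthogonal to all of them. Its energy is thus at least $\frac12(j_{0,1}^2+j_{0,2}^2)$ or $j_{1,1}^2$, respectively. Both numbers exceed $\frac12(j_{0,1}^2+j_{1,1}^2)$, which is the limit of the minimal energy as $\kappa\to0$.

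For small $\kappa>0$, no ground state is therefore rotation-invariant, and so none is isolated in $\mathrm{Gr}(2,V)$. The Hessian is a compact perturbation of the $V$-inner product, so positivity would imply coercivity and hence isolation. Thus Assumption 4.1 cannot be omitted from Corollary 4.3, and it does not follow from global minimality.

## 6. Conclusion

For real orbitals and strictly repulsive interactions, the Riemannian Hessian at an Aufbau state is coercive independently of the spectral gap on all admissible Dirichlet domains. These include every bounded planar Lipschitz domain and almost every parallelepiped and tetrahedron. The reason is that a single boundary point excludes all quadratic relations within an eigenspace, for all $L^2$-potentials simultaneously. The argument gives no explicit constants, and it does not decide whether the gap can be removed on the three-dimensional cube.
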